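\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\sed}{\sigma^2_{\epsilon,\delta}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\Id}{\mathsf{I}_d}

\begin{document}

\title{A Short Proof of the Optimum Noise Theorem for Differentially Private Distributed Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In differentially private distributed mean estimation (DP-DME), $n$ users perturb their vectors before an untrusted server averages them. Anti-correlated Gaussian noise lowers the error of the average, but its cancellation is spoiled by dropouts and its secrecy by collusion. Vithana, Cadambe, Calmon and Jeong determined the variance and correlation that are optimal when at least $t$ users respond and at most $c$ collude. We give a short proof of their theorem for all $0\le c<t\le n$. We describe the noise by two new coordinates, its variance $v$ conditioned on the server's view and a scale-free ratio $\kappa$. Privacy constrains only $v$, and the error is an increasing function of $v\,(C_0+C_1\kappa+C_2/\kappa)$. The optimum therefore follows from the arithmetic--geometric mean inequality. No matrix is inverted and no derivative is taken. The proof also gives a compact closed form for the minimum mean squared error.
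\end{abstract}

\section{Introduction}

DP-DME asks a server to estimate the mean of $n$ vectors without learning much about any one of them. Under local differential privacy (LDP) the users add independent noise, all of which reaches the estimate. The CorDP-DME protocol of Vithana et al.~\cite{cordp} also has each pair of users share a Gaussian mask, which one adds and the other subtracts. A mask cancels if both owners respond, and it stays secret if neither colludes with the server.

The main theorem of \cite{cordp} finds the variance $\sigma^2$ and correlation coefficient $\rho$ that minimize the worst-case mean squared error (MSE). Its formulas are intricate and its proof is long. This paper is about the following question:
\begin{center}
\emph{Are there coordinates in which the optimum noise can be read off directly?}
\end{center}
The difficulty in $(\sigma^2,\rho)$ is that the boundary of the private region is given by a quadratic equation in $\rho$. Solving that equation first puts a square root into the objective, which must then be differentiated. However, both the objective and the conditional variance that governs privacy are homogeneous of degree one in the noise covariance. We take the conditional variance itself as the scale. What remains is a function of one ratio, and it is minimized by inspection.

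\subsection{Our Contributions}
\begin{itemize}
\item We prove Theorem~1 of \cite{cordp} in full, with its original formulas. A single identity, \eqref{key} below, gives the optimum for every dropout and collusion threshold.
\item We obtain the exact privacy condition from one scalar covariance, and the optimum decoder from a direct bias--variance bound.
\item We express the minimum MSE directly in terms of $n$, $t$ and $c$ (Corollary~\ref{cor}).
\end{itemize}
Beyond elementary probability, we use only the exact calibration of the Gaussian mechanism \cite{bw}, as does \cite{cordp}.

\subsection{Related Work}

\subsubsection{The original proof}
The model, the theorem and Proposition~\ref{dec} are due to \cite{cordp}. We keep its plan of treating the decoder, then privacy, then the noise parameters. We also keep its reduction to the Gaussian mechanism after known masks are subtracted, and its view of privacy as a bound on an orthogonal component. That proof symmetrizes the decoder over permutations and computes the conditional law with Kronecker products and the Sherman--Morrison formula. It then checks positive definiteness, monotonicity and the nature of a critical point in the cases $c=0$, $c=1$ and $c>1$, and uses a series expansion when $t=n$. None of these steps is needed here. We know of no other proof of the full theorem, although we have not been able to consult the same authors' sequel on constrained correlations \cite{isit}.

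\subsubsection{Pairwise masks}
Canceling masks are used in secure aggregation \cite{secagg}, and Gaussian versions are analyzed in \cite{crowd,gopa,decor,cafcor}. The quantity $v$ in our Lemma~\ref{priv} is not new. Its reciprocal is, up to a constant factor, the complete-graph case of the R\'enyi bound in \cite[Thm.~1]{decor}, and $v$ occurs in the sufficient condition of \cite[Thm.~4.1]{cafcor}. Those results do not address the optimization against dropouts.

\subsubsection{Balancing noise components}
Our ratio $\kappa$ compares the noise orthogonal to the all-ones direction with the noise along it. Lebeda \cite[Sec.~3.1]{lebeda} balances two such components for counting queries in the central model, and likewise arrives at a function of the form $C_0+C_1\kappa+C_2/\kappa$. Pathegama et al.~\cite{pure} separate the same directions to approach the central cost under pure DP, without dropouts. What we add is the observation that the problem of \cite{cordp}, with both dropouts and collusion, takes this form.

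\section{Problem Formulation}

We use the model of \cite{cordp}. Fix integers $n\ge2$ and $0\le c<t\le n$, and parameters $\epsilon>0$ and $\delta\in(0,1)$. User $i$ holds $\bx_i$ in the unit ball $\mathbb{B}^d\subset\mathbb{R}^d$ and uploads $M(\bx_i)=\bx_i+\bZ_i$. The noise vectors are centered and jointly Gaussian, with
\[
\mathbb{E}[\bZ_i\bZ_i^T]=\sigma^2\Id,\qquad
\mathbb{E}[\bZ_i\bZ_j^T]=\rho\sigma^2\Id\quad(i\ne j),
\]
where $\sigma^2>0$ and $-\frac1{n-1}\le\rho\le1$.

For $\rho\le0$, the noise is generated offline as
\begin{equation}\label{gen}
\bZ_i=\bN_i+\sum_{j\ne i}\bS_{i,j},\qquad \bS_{j,i}=-\bS_{i,j}.
\end{equation}
The private terms $\bN_i\sim\mathcal N(\mathbf 0,a\Id)$ and the masks $\bS_{i,j}\sim\mathcal N(\mathbf 0,s\Id)$, $i<j$, are mutually independent, and
\begin{equation}\label{as}
a=\sigma^2(1+\rho(n-1)),\qquad s=-\rho\sigma^2 .
\end{equation}
A colluding user $j$ hands the server $\bx_j$, $\bN_j$ and all masks $\bS_{j,l}$. For $\rho>0$ no offline phase is specified in \cite{cordp}, and we allow any.

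\begin{definition}[Privacy]\label{dp}
For a coalition $\cU_{col}$ and a user $i\notin\cU_{col}$, let $\cG_i$ consist of the uploads of all users other than $i$ and everything handed over by $\cU_{col}$. The pair $(\sigma^2,\rho)$ is \emph{private} if
\[
\mathbb P(M(\bx_i)\in\mathcal A\mid\cG_i)\le e^\epsilon\,\mathbb P(M(\bx_i')\in\mathcal A\mid\cG_i)+\delta
\]
whenever $|\cU_{col}|\le c$ and $i\notin\cU_{col}$, for all $\bx_i,\bx_i'\in\mathbb B^d$, all fixed vectors of the other users, all values of $\cG_i$ and all Borel sets $\mathcal A$.
\end{definition}

\begin{definition}[MSE]
For a set $\cU$ of responding users and decoding weights $\boldsymbol\alpha\in\mathbb R^{\cU}$, let
\[
\mathrm{MSE}(\cU,\boldsymbol\alpha)=\sup_{\bx_i\in\mathbb B^d}\mathbb E\,\Big\|\frac1{|\cU|}\sum_{i\in\cU}\big(\alpha_iM(\bx_i)-\bx_i\big)\Big\|^2 .
\]
\end{definition}
The problem is to solve
\begin{equation}\label{opt}
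\mathrm{MMSE}=\inf_{(\sigma^2,\rho)\text{ private}}\ \max_{|\cU|\ge t}\ \min_{\boldsymbol\alpha}\ \mathrm{MSE}(\cU,\boldsymbol\alpha).
\end{equation}

Balle and Wang \cite[Thm.~8]{bw} proved that adding $\mathcal N(\mathbf 0,\hat\sigma^2\Id)$ to a query of $L_2$ sensitivity $2$, such as the identity on $\mathbb B^d$, is $(\epsilon,\delta)$-DP if and only if
\[
\Phi\Big(\frac1{\hat\sigma}-\frac{\epsilon\hat\sigma}2\Big)-e^\epsilon\,\Phi\Big(-\frac1{\hat\sigma}-\frac{\epsilon\hat\sigma}2\Big)\le\delta ,
\]
where $\Phi$ is the standard normal CDF. The left side is continuous, with limit $1$ as $\hat\sigma\to0$ and limit $0$ as $\hat\sigma\to\infty$. So there is a least such $\hat\sigma>0$, denoted $\sigma_{\epsilon,\delta}$. Extra independent noise and fixed shifts preserve DP. Hence, for any fixed $\mathbf g\in\mathbb R^d$ and $v\ge0$,
\begin{equation}\label{gm}
\bx\mapsto\mathcal N(\bx+\mathbf g,v\Id)\text{ is }(\epsilon,\delta)\text{-DP}\iff v\ge\sed .
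\end{equation}

Throughout, we write
\[
m=n-c,\qquad V_k=\sigma^2(1+\rho(k-1)).
\]
Thus $kV_k$ is the per-coordinate variance of a sum of $k$ of the noise vectors, and $V_1=\sigma^2$.

\section{The Privacy--Utility Trade-off: A Geometric Interpretation}

This section is motivation only. View centered random variables as vectors whose lengths are their standard deviations, and take two users with $d=1$. A server that knows $x_2$ sees $N_2-S_{1,2}$. This is the hypotenuse of a right triangle with legs $\sqrt a$ and $\sqrt s$. The part of $S_{1,2}$ orthogonal to it is the altitude, whose squared length is $as/(a+s)$. This is how much of the mask still protects user~1.

With $m$ honest users, the masks not involving user~1 cancel in the sum of the other honest uploads. Each of the $m-1$ honest partners then contributes one such altitude. On the utility side, each dropout leaves one uncanceled mask per responding user. The problem becomes
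\[
\text{minimize }a+(n-t)s\quad\text{s.t.}\quad a+(m-1)\frac{as}{a+s}\ge\sed .
\]
Scaling $(a,s)$ scales the objective and the constrained quantity equally, so only the shape of the triangle has to be chosen.

\section{Optimum Noise for CorDP-DME}

\subsection{Main Results}

We first reduce the MSE to the single number $V_t$.

\begin{proposition}[Optimum decoder \cite{cordp}]\label{dec}
Let $|\cU|=k$ and $w_k=dV_k/k$. Then $\mathrm{MSE}(\cU,\boldsymbol\alpha)$ is minimized by $\alpha_i=1/(1+w_k)$ for all $i$, and the minimum is $w_k/(1+w_k)$. Over $k\ge t$, this is largest at $k=t$.
\end{proposition}

The proof is in Appendix~\ref{appdec}. To state the theorem, for $\sigma^2\ge\sed$ put $u=1-\sed/\sigma^2$ and
\begin{equation}\label{rho}
\hat\rho(\sigma^2)=
\begin{cases}
-\dfrac{\sigma^2-\sed}{\sigma^2(n-1)-\sed(n-2)},&c=1,\\[3mm]
\dfrac{-(n-2)u-c+\sqrt D}{2(n-1)(c-1)},&c\ne1,
\end{cases}
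\end{equation}
where $D=((n-2)u-c)^2+4(n-c-1)u$.

\begin{theorem}[Optimum noise distribution {\cite[Thm.~1]{cordp}}]\label{main}
If $t<n$, the unique solution of \eqref{opt} is
\begin{align}
\sigma_*^2={}&\frac{\sed(n^2-2n-cn+2)}{(n-c)^2}\nonumber\\
&+\frac{\sed(n-c-1)(n+c-2nc+t(n+c-2))}{(n-c)^2\sqrt{(t-c)(n-t)(n-c-1)}}\label{sig}
\end{align}
and $\rho_*=\hat\rho(\sigma_*^2)$, and
\begin{equation}\label{mmse}
\mathrm{MMSE}=\Big(1+\frac{t/d}{\sigma_*^2(1+\rho_*(t-1))}\Big)^{-1}.
\end{equation}
If $t=n$, then $\sigma_*^2=\infty$ in the following sense. Every pair $(\sigma^2,\hat\rho(\sigma^2))$ with $\sigma^2\ge\sed$ is private, and \eqref{mmse} holds in the limit along these pairs as $\sigma^2\to\infty$.
\end{theorem}

Appendix~\ref{appmain} proves the theorem together with the following simpler description of the optimum.

\begin{corollary}[Closed form]\label{cor}
For all $0\le c<t\le n$, we have $\mathrm{MMSE}=(1+t/(dV_*))^{-1}$, where
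\[
V_*=\sed\left(\frac{\sqrt{t-c}+\sqrt{(n-t)(n-c-1)}}{n-c}\right)^{2}.
\]
For $t<n$, we have $\rho_*=-(\kappa_*-1)/((n-1)\kappa_*-c+1)$, where
\[
\kappa_*=\sqrt{\frac{(t-c)(n-c-1)}{n-t}} .
\]
\end{corollary}

The unbiased decoder $\alpha_i=1$ has worst-case MSE $dV_t/t$. The same noise is therefore optimal for it, with MSE $dV_*/t$, which recovers \cite[Thm.~2]{cordp}.

\subsection{Example}

Table~\ref{tab} evaluates the formulas in the numerical setting of \cite{cordp}, where $n=10$, $d=5$ and $\sed=3.975$. The last three rows agree with the values reported there.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
$(t,c)$ & $(10,0)$ & $(10,2)$ & $(8,0)$ & $(8,2)$\\
\midrule
$\kappa_*$ & $\infty$ & $\infty$ & $6$ & $\sqrt{21}$\\
$V_*/\sed$ & $1/10$ & $1/8$ & $1/2$ & $0.599$\\
$\sigma_*^2$ & $\infty$ & $\infty$ & $5.466$ & $6.318$\\
$\rho_*$ & $-1/9$ & $-1/9$ & $-1/11$ & $-0.089$\\
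MMSE & $0.166$ & $0.199$ & $0.554$ & $0.598$\\
\bottomrule\\
\end{tabular}
\caption{Optimum parameters. Entries for $t=10$ are limits.}
\label{tab}
\end{table}

\section{Conclusions and Limitations}

Once the conditional variance is used as a coordinate, the optimum noise of CorDP-DME follows from the arithmetic--geometric mean inequality. Our scope is that of the original theorem: equicorrelated Gaussian noise, linear decoders, and a coalition that learns its own terms in \eqref{gen}. We do not treat other noise distributions or the separate converse in \cite[Thm.~3]{cordp}.

\appendices

\section{Proof of Proposition~\ref{dec}}\label{appdec}

\begin{Proof}
Let $\bar\alpha$ be the average of the weights. Giving all users the same unit vector produces squared bias $(1-\bar\alpha)^2$. Since $\rho\le1$ and $\sum_i\alpha_i^2\ge k\bar\alpha^2$, the noise contributes
\[
\frac{d\sigma^2}{k^2}\Big((1-\rho)\sum_i\alpha_i^2+\rho k^2\bar\alpha^2\Big)\ge w_k\bar\alpha^2 .
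\]
Hence $\mathrm{MSE}(\cU,\boldsymbol\alpha)\ge(1-\bar\alpha)^2+w_k\bar\alpha^2$. Equality holds for constant weights, because the mean of the $\bx_i$ lies in $\mathbb B^d$. This quadratic has its minimum $w_k/(1+w_k)$ at $\bar\alpha=1/(1+w_k)$. Finally, $w_k=d\sigma^2(\rho+(1-\rho)/k)$ is nonincreasing in $k$.
\end{Proof}

\section{Proof of Theorem~\ref{main} and Corollary~\ref{cor}}\label{appmain}

By Proposition~\ref{dec}, the objective in \eqref{opt} is $dV_t/(t+dV_t)$, which is strictly increasing in $V_t$. So we must minimize $V_t$ over private pairs. We do this in three steps: 1) find the privacy condition, 2) minimize, and 3) translate the answer back to $(\sigma^2,\rho)$.

\subsection*{Step 1: The privacy condition}

\begin{lemma}[Privacy condition]\label{priv}
A pair with $\rho\le0$ is private if and only if
\begin{equation}\label{v}
v:=\frac{a(a+ms)}{a+s}\ \ge\ \sed .
\end{equation}
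\end{lemma}

\begin{Proof}
Fix the data and a coalition. Let $\cH$ be the set of remaining users, and fix $i\in\cH$. For $j\in\cH$, let
\[
\tilde\bZ_j=\bN_j+\sum_{l\in\cH\setminus\{j\}}\bS_{j,l}
\]
be $\bZ_j$ without the masks that the coalition knows. Knowing $\cG_i$ is equivalent to knowing the coalition's noise terms and $\tilde\bZ_j$ for $j\in\cH\setminus\{i\}$. Put $\lambda=s/(a+s)$ and $\bW=\tilde\bZ_i+\lambda\sum_{j\in\cH\setminus\{i\}}\tilde\bZ_j$. The masks not involving $i$ cancel, so
\[
\bW=\bN_i+\sum_{j\in\cH\setminus\{i\}}\big(\lambda\bN_j+(1-\lambda)\bS_{i,j}\big).
\]
This contains none of the coalition's terms. Its covariance with each $\tilde\bZ_j$, $j\ne i$, is $(\lambda a-(1-\lambda)s)\Id=0$. By joint Gaussianity, $\bW$ is independent of $\cG_i$. Its variance per coordinate is
\[
a+(|\cH|-1)\big(\lambda^2a+(1-\lambda)^2s\big)=a+(|\cH|-1)\frac{as}{a+s}.
\]
This is smallest for the largest coalitions, where $|\cH|=m$ and it equals $v$. Now $M(\bx_i)=\bx_i+\mathbf g+\bW$, where $\mathbf g=\bZ_i-\bW$ is a function of $\cG_i$ that does not involve $\bx_i$. The lemma follows from \eqref{gm}.
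\end{Proof}

Positive correlation can be discarded. Suppose $\rho>0$ and take the empty coalition. Given the other uploads, $\bZ_1$ is Gaussian with covariance $v'\Id$, where $v'\le\sigma^2(1-\rho^2)<\sigma^2$ (the middle term is the variance given $\bZ_2$ alone). By \eqref{gm}, privacy forces $V_t\ge\sigma^2>\sed$. But the pair $(\sed,0)$ is private by Lemma~\ref{priv} and has $V_t=\sed$. From now on $\rho\le0$, and $a>0$ by \eqref{v}.

\subsection*{Step 2: The minimization}

Let $\kappa=(a+ms)/a$. Solving this and \eqref{v} for $a$ and $s$ gives
\[
a=v\,\frac{\kappa+m-1}{m\kappa},\qquad s=a\,\frac{\kappa-1}{m}.
\]
So private pairs correspond bijectively to pairs $(v,\kappa)$ with $v\ge\sed$ and $\kappa\ge1$. By \eqref{as},
\[
V_k=a+(n-k)s=\frac am\big((k-c)+(n-k)\kappa\big).
\]
Substituting for $a$, we obtain for every $k$
\begin{equation}\label{key}
\boxed{\begin{aligned}
V_k=\frac v{m^2}\Big[&(k-c)+(n-k)(m-1)\\
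&+(n-k)\kappa+\frac{(k-c)(m-1)}{\kappa}\Big].
\end{aligned}}
\end{equation}
Take $k=t$, and let $R=\sqrt{(t-c)(n-t)(m-1)}$. The last two terms in the bracket are nonnegative with product $R^2$, so their sum is at least $2R$. Hence
\[
V_t\ \ge\ \frac{\sed}{m^2}\big[(t-c)+(n-t)(m-1)+2R\big]=V_* .
\]

If $t<n$, equality holds exactly when $v=\sed$ and those two terms are equal, that is, when $\kappa=\kappa_*$. This point is admissible: $t-c\ge1$ and $m-1\ge n-t$ give $\kappa_*\ge1$. It is therefore the unique optimum.

If $t=n$, then $R=0$, and $V_t\to V_*$ along $v=\sed$ as $\kappa\to\infty$.

In both cases $\inf V_t=V_*$. Corollary~\ref{cor} follows, since $\rho=-s/(a+(n-1)s)=-(\kappa-1)/((n-1)\kappa-c+1)$.

\subsection*{Step 3: The formulas in $(\sigma^2,\rho)$}

It remains to match the notation of the theorem. Throughout this step $v=\sed$.

\emph{The variance.} Put $k=1$ in \eqref{key}, so that $V_1=\sigma^2$. For $t<n$, we have $\kappa_*=(t-c)(m-1)/R$ and $1/\kappa_*=(n-t)/R$. Therefore
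\begin{align*}
\frac{m^2\sigma_*^2}{\sed}={}&(1-c)+(n-1)(m-1)\\
&+\frac{m-1}{R}\big((n-1)(t-c)-(c-1)(n-t)\big).
\end{align*}
The first line on the right is $n^2-2n-cn+2$, and the last factor is $n+c-2nc+t(n+c-2)$. This is \eqref{sig}.

For $t=n$, note that $V_1$ is continuous in $\kappa\in[1,\infty)$, equals $\sed$ at $\kappa=1$, and tends to infinity with $\kappa$. So every $\sigma^2\ge\sed$ occurs, and $\sigma^2\to\infty$ forces $\kappa\to\infty$.

\emph{The correlation.} We show that $\rho=\hat\rho(\sigma^2)$ at every point with $v=\sed$. We have $0\le u<1$, because $\sigma^2\ge a+(m-1)s\ge v$. Equation \eqref{v} reads $V_nV_c=\sed V_{n-1}$. Dividing by $\sigma^4$ shows that $\rho$ is a root of
\begin{align*}
q(y)&=(1+(n-1)y)(1+(c-1)y)\\
&\qquad-(1-u)(1+(n-2)y)\\
&=Ay^2+By+u,
\end{align*}
where $A=(n-1)(c-1)$ and $B=(n-2)u+c$. If $c=1$, then $\rho=-u/B$, which is \eqref{rho}. Otherwise
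\[
(2A\rho+B)^2=B^2-4Au=D,
\]
and \eqref{rho} amounts to $2A\rho+B\ge0$. For $c=0$, this holds because $A<0$, $\rho\le0$ and $B\ge0$. For $c\ge2$, we have $A>0$ and $q(-\frac1{n-1})=-\frac{1-u}{n-1}<0$. Since $a>0$ gives $\rho>-\frac1{n-1}$, the root $\rho$ is the larger one, as required.

Finally, \eqref{mmse} is the value $dV_t/(t+dV_t)$ at the optimum, or its limit when $t=n$. \hfill$\blacksquare$

\end{document}
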